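\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\At}{\widetilde A}
\newcommand{\xt}{\widetilde x}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Solvability of $\ell^1$-regularization]{On the solvability of $\ell^1$-regularization and ill-posedness of type II}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The theory of $\ell^1$-regularization for linear ill-posed equations rests on weak* continuity of the forward operator. We drop this assumption, together with injectivity, and require only that regularized solutions exist for all data. If the data space is isomorphic to a subspace of $L^q$, $1<q<\infty$, this alone forces an equation with infinite dimensional range to be ill-posed of type~II in Nashed's sense.

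For injective operators from a separable Hilbert space into such a data space we prove a converse. The equation is of type~II if and only if some bounded dictionary provides every element with $\ell^1$-coefficients and admits regularized solutions for all data. An arbitrarily small rescaling of any dense sequence of unit vectors then gives sparse and stable regularized solutions. The synthesized approximations converge in norm for every exact solution, and at a linear rate on a dense set. The characterization does not extend to all reflexive data spaces.
\end{abstract}

\maketitle

\section{Introduction}\label{s1}

Regularization with an $\ell^1$-penalty produces sparse approximate solutions, and it admits convergence rates even if the exact solution has infinitely many nonzero coefficients (cf.~\cite{BFH,FG,FHV}). Flemming, Hofmann and Veseli\'c \cite{FHV} connected the method with Nashed's classification of ill-posed equations \cite{Nashed}. They showed that the equation for the $\ell^1$-coefficients in an orthonormal basis is always ill-posed of type~II, whatever the type of the original equation. This raises two questions. Is type~II a by-product of the orthonormal basis, or is it inherent in the method? And does the type of the original equation limit what the method can achieve? We answer both questions for data in Hilbert spaces and, more generally, in subspaces of $L^q$, $1<q<\infty$.

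All spaces are real. Let $Y$ be a Banach space and let $A:\ell^1\to Y$ be a bounded linear operator with range $\ran(A)$. We denote the unit sequences by $e^{(k)}$. For data $y\in Y$, an exponent $1<p<\infty$ and a parameter $\alpha>0$, the \emph{$\ell^1$-regularized solutions} are the minimizers of
\begin{equation}\label{eq:tik}
T_{\alpha,y}(x):=\frac1p\|Ax-y\|_Y^p+\alpha\|x\|_{\ell^1},\qquad x\in\ell^1 .
\end{equation}
We call $\ell^1$-regularization \emph{solvable} for $A$ if a minimizer exists for all $y\in Y$ and all $\alpha>0$.

In applications $A$ comes from an equation
\begin{equation}\label{eq:orig}
\At\,\xt=y,\qquad \xt\in X,
\end{equation}
where $X$ is an infinite dimensional separable Hilbert space and $\At:X\to Y$ is injective, linear and bounded. The solution $\xt^\dagger$ is to be recovered from data $y^\delta$ with $\|y^\delta-\At\xt^\dagger\|_Y\le\delta$. One chooses a \emph{dictionary}, that is, a bounded sequence $(u^{(k)})_{k\in\N}$ in $X$, and sets
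\begin{equation}\label{eq:synth}
Lx:=\sum_{k=1}^\infty x_ku^{(k)},\qquad A:=\At\circ L .
\end{equation}
Convergence theorems assume $\xt^\dagger\in\ran(L)$. For an orthonormal basis this confines $\xt^\dagger$ to a meagre subset of $X$. A redundant dictionary can remove the restriction. For instance, $L$ is surjective if the $u^{(k)}$ are dense in the unit sphere. Such $L$ are called \emph{Mazur-type operators} in \cite{FH25}.

\begin{definition}\label{def:type}
An equation whose bounded linear operator has infinite dimensional range is \emph{ill-posed of type II} if the range contains no infinite dimensional closed subspace. Otherwise it is well-posed or ill-posed of type~I (see \cite[Definition~4.1]{FHV}, and \cite[Definition~2.6]{FH25} for non-injective operators).
\end{definition}

\begin{definition}\label{def:Y}
A Banach space is an \emph{$L^q$-data space} if it is isomorphic to a closed subspace of $L^q(\mu)$ for some measure $\mu$ and some $1<q<\infty$.
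\end{definition}

This class contains the Hilbert spaces and, for $1<q<\infty$, the spaces $\ell^q$, $L^q$ and $W^{m,q}$.

The standard sufficient condition for solvability is weak*-to-weak continuity of $A$, which is equivalent to $\ran(A^*)\subset c_0$ (cf.~\cite{FG}, and \cite{GH} for a variant in non-reflexive data spaces). If the range is infinite dimensional, this condition implies type~II \cite[Theorem~10.5]{Flemming}. Little is known when it fails. Flemming and Hofmann proved that $\ell^1$-regularization is not solvable for Mazur-type operators onto $\ell^2$, and that no nonzero composition with a Mazur-type operator is weak*-to-weak continuous \cite[Theorems~3.3 and 3.4]{FH25}. In \cite{FH26} they restore this continuity by restricting a Mazur-type operator to a subspace, at the price of losing surjectivity.

Our two main results concern $L^q$-data spaces. Theorem~\ref{thm:main} states that solvability alone implies type~II for every bounded $A$ with infinite dimensional range. Theorem~\ref{thm:char} states that a surjective $L$ is compatible with solvability \emph{exactly} when \eqref{eq:orig} is of type~II. In that case there is a sparse regularization method which converges on all of $X$. The dividing line is Nashed's, and not the one between compact and non-compact operators.

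The closest earlier work in Banach space theory is the theorem of Lindenstrauss and Phelps that the ball of an infinite dimensional reflexive space has uncountably many extreme points \cite{LP}, Fonf's theory of countable boundaries (cf.~\cite{FLP}), and a renorming construction of Dantas, H\'ajek and Russo \cite{DHR}. We indicate below where their ideas enter.

In Section~\ref{s2} we replace weak* continuity by a gap condition. Section~\ref{s3} shows that solvability enforces type~II. Section~\ref{s4} contains the converse and a counterexample in a reflexive data space. Denoising problems are treated in Section~\ref{s5}.

\section{Existence and stability without weak* continuity}\label{s2}

Put $F(y):=\frac1p\|y\|_Y^p$ and, for fixed $\alpha$,
\[
V(y):=\inf_{x\in\ell^1}T_{\alpha,y}(x).
\]
The function $V$ is convex and satisfies $0\le V\le F$. Hence it is continuous and has a subgradient at every point.

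\begin{lemma}\label{lem:dual}
If $\alpha\eta\in\partial V(y)$ and $\xi:=A^*\eta$, then $\|\xi\|_{\ell^\infty}\le1$ and, for all $x\in\ell^1$,
\begin{equation}\label{eq:dual}
T_{\alpha,y}(x)-V(y)\ \ge\ \alpha\bigl(\|x\|_{\ell^1}-\la\xi,x\ra\bigr)\ \ge\ \alpha\sum_{k=1}^\infty(1-|\xi_k|)\,|x_k| .
\end{equation}
\end{lemma}

\begin{proof}
The first assertion follows from $\alpha\la\xi,x\ra\le V(y+Ax)-V(y)\le\alpha\|x\|_{\ell^1}$. The second follows from $F(y-Ax)\ge V(y-Ax)\ge V(y)-\alpha\la\xi,x\ra$.
\end{proof}

We say that $A$ satisfies the \emph{gap condition} if
\begin{equation}\label{eq:gap}
\limsup_{k\to\infty}|\xi_k|<\|\xi\|_{\ell^\infty}\qquad\text{for all }\xi\in\ran(A^*)\setminus\{0\}.
\end{equation}
This holds if $\ran(A^*)\subset c_0$. It passes from $A$ to $\Pi A$ for every bounded linear operator $\Pi$, because $\ran((\Pi A)^*)\subset\ran(A^*)$.

\begin{proposition}\label{pro:exist}
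Let $Y$ be a Banach space and let $A$ satisfy \eqref{eq:gap}. Then, for all $y$ and $\alpha$, every minimizing sequence of $T_{\alpha,y}$ has a subsequence converging in $\ell^1$ to a minimizer. All minimizers are sparse, that is, finitely supported. They are also stable: if $y_n\to y$, then any sequence of minimizers of $T_{\alpha,y_n}$ has a subsequence converging in $\ell^1$ to a minimizer of $T_{\alpha,y}$.
\end{proposition}

\begin{proof}
Take $\xi$ from Lemma~\ref{lem:dual}. By \eqref{eq:gap} there are $N$ and $\theta<1$ with $|\xi_k|\le\theta$ for $k>N$. A minimizing sequence is bounded, and by \eqref{eq:dual} its tails $\sum_{k>N}|x_k|$ tend to zero. So a subsequence converges, and every minimizer is supported in $\{1,\dots,N\}$. Minimizers of $T_{\alpha,y_n}$ are bounded and form a minimizing sequence for $T_{\alpha,y}$, since $V$ is continuous and $F$ is uniformly continuous on bounded sets.
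\end{proof}

For reflexive $Y$ the gap condition is close to necessary. The rescaling in part~(a) below is Fonf's device for norms with a countable boundary (cf.~\cite{FLP}).

\begin{proposition}\label{pro:nec}
Let $Y$ be reflexive and fix $\alpha>0$.
\begin{itemize}
\item[(a)] If $T_{\alpha,y}$ has a minimizer for every $y$, then every $\xi\in\ran(A^*)$ satisfies $|\xi_k|=\|\xi\|_{\ell^\infty}$ for some $k$. In this case the operator $B:\ell^1\to Y$ given by $Be^{(k)}:=(1+2^{-k})Ae^{(k)}$ satisfies the gap condition, and $\ran(B)=\ran(A)$.
\item[(b)] If, for every $y$, all minimizing sequences of $T_{\alpha,y}$ have convergent subsequences, then $A$ itself satisfies the gap condition.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\xi=A^*\eta$ with $\|\xi\|_{\ell^\infty}=1$. The closure $K$ of $\{Ax:\|x\|_{\ell^1}\le1\}$ is weakly compact, so there is $z\in K$ with $\la\eta,z\ra=1$. By reflexivity, $\alpha\eta-F$ attains its maximum at some $\rho$, which means $\alpha\eta\in\partial F(\rho)$. For $t>0$ and $y:=\rho+tz$ we obtain
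\begin{equation}\label{eq:special}
T_{\alpha,y}(x)\ge F(\rho)+\alpha t+\alpha\bigl(\|x\|_{\ell^1}-\la\xi,x\ra\bigr)\qquad\text{for all }x\in\ell^1 .
\end{equation}
Together with $z\in K$ this gives $V(y)=F(\rho)+\alpha t$.

(a) Choose $t$ so large that $F(\rho+tz)>F(\rho)+\alpha t$. Then a minimizer $x$ is nonzero, and \eqref{eq:special} yields $\|x\|_{\ell^1}=\la\xi,x\ra$. Thus $|\xi_k|=1$ for some $k$. It follows that
\[
\|B^*\eta\|_{\ell^\infty}>1\ge\limsup_{k\to\infty}|[B^*\eta]_k| .
\]
The operators $A$ and $B$ differ by an automorphism of $\ell^1$, so their ranges agree.

(b) Suppose that $\sigma_l\xi_{k_l}\to1$ for signs $\sigma_l$ and indices $k_1<k_2<\cdots$. After passing to a subsequence we may take for $z$ the weak limit of $\sigma_lAe^{(k_l)}$. By Mazur's lemma there are convex combinations $x^{(n)}$ of $\{\sigma_le^{(k_l)}:l\ge n\}$ with $Ax^{(n)}\to z$. They form a minimizing sequence for $t=1$. They have norm one and tend to zero componentwise, so no subsequence converges.
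\end{proof}

\section{Solvability enforces ill-posedness of type II}\label{s3}

The following theorem obtains the conclusion of \cite[Theorem~10.5]{Flemming} from the mere existence of regularized solutions.

\begin{theorem}\label{thm:main}
Let $Y$ be an $L^q$-data space and let $A:\ell^1\to Y$ be any bounded linear operator. If $\ran(A)$ contains an infinite dimensional closed subspace, then for all $1<p<\infty$ and $\alpha>0$ there is $y\in Y$ for which $T_{\alpha,y}$ has no minimizer.

Thus, if $\ell^1$-regularization is solvable for $A$, then either $A$ has finite rank or the equation $Ax=y$ is ill-posed of type~II.
\end{theorem}

If the closed subspace is complemented in $Y$, this can also be deduced from Proposition~\ref{pro:nec} and Fonf's theorem that an infinite dimensional Banach space with a countable boundary contains $c_0$ (cf.~\cite{FLP}). That route is not available in general. For $1<q<r<2$ the space $L^q$ contains copies of $\ell^r$, and no infinite dimensional subspace of them is complemented. In place of a projection we use the following growth estimate for the misfit functional.

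\begin{lemma}\label{lem:growth}
Let $1<q\le2$ and $1<r<\infty$, let $J:\ell^r\to L^q(0,1)$ be an isomorphic embedding, and put $w_n:=Je^{(n)}$. Then there is $c>0$ such that
\[
\liminf_{n\to\infty}\|\rho+sw_n\|_{L^q}^q\ge\|\rho\|_{L^q}^q+c\,s^r
\qquad\text{whenever }\|\rho\|_{L^q}\le1,\ 0<s\le1 .
\]
\end{lemma}

\begin{proof}
For $a,t\in\R$ set
\[
m(a,t):=t^2(|a|+|t|)^{q-2},\qquad \psi_a(t):=(a^2+t^2)^{q/2}-|a|^q,
\]
with $m(0,0):=0$. Differentiation gives $|\psi_a'(t)|\le q|t|^{q-1}$ and, for $(a,t)\ne(0,0)$,
\[
q(q-1)(a^2+t^2)^{q/2-1}\le\psi_a''(t)\le q(a^2+t^2)^{q/2-1}.
\]
Let $\kappa:=q(q-1)/2$. Taylor's formula with integral remainder yields
\begin{align}
|a+t|^q&\ge|a|^q+q|a|^{q-1}\sgn(a)\,t+\kappa\,m(a,t),\label{eq:t1}\\
\psi_a(t)&\ge\kappa\,m(a,t),\label{eq:t2}\\
\psi_a(b+t)&\le\psi_a(b)+\psi_a'(b)\,t+C_q\,m(a,t)\label{eq:t3}
\end{align}
for all $a,b,t\in\R$. For \eqref{eq:t3} note that the remainder is at most $qt^2|a|^{q-2}$, and also at most
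\[
qt^2\int_0^1|b+\theta t|^{q-2}\,d\theta\le\frac{2q}{q-1}|t|^q .
\]

Fix $\rho$ and $s$. Pass to a subsequence along which $\|\rho+sw_n\|_{L^q}^q-\|\rho\|_{L^q}^q$ converges to its lower limit $\Delta$. Since $w_n\rightharpoonup0$, inequality \eqref{eq:t1} gives
\[
\limsup_{n\to\infty}\int_0^1m(\rho,sw_n)\le\Delta/\kappa .
\]
Put $\Psi(v):=\int_0^1\psi_\rho(v)$ for $v\in L^q$. The function $\psi_\rho'(v)$ belongs to the dual of $L^q$. Hence \eqref{eq:t3} implies
\[
\limsup_{n\to\infty}\Psi(v+sw_n)\le\Psi(v)+C_q\Delta/\kappa\qquad\text{for every }v\in L^q .
\]
Let $M:=\lceil s^{-r}\rceil\le2s^{-r}$ and $\varepsilon>0$. Applying the last estimate $M$ times, starting from $v=0$, we find $n_1<\dots<n_M$ such that $v:=s(w_{n_1}+\dots+w_{n_M})$ satisfies
\[
\Psi(v)\le MC_q\Delta/\kappa+\varepsilon .
\]
On the other hand, if $\|Ju\|_{L^q}\ge\beta\|u\|_{\ell^r}$ for all $u$, then $\|v\|_{L^q}\ge\beta sM^{1/r}\ge\beta$. By \eqref{eq:t2} and H\"older's inequality,
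\[
\Psi(v)\ge\kappa\int_0^1m(\rho,v)\ge\kappa\,\|v\|_{L^q}^2\bigl(1+\|v\|_{L^q}\bigr)^{q-2}\ge\kappa\beta^2(1+\beta)^{q-2}.
\]
Letting $\varepsilon\to0$ we obtain $\Delta\ge cs^r$ with $c=\kappa^2\beta^2(1+\beta)^{q-2}/(2C_q)$.
\end{proof}

We also need Stegall's variational principle (\cite{Stegall}, see also \cite[Chapter~5]{Phelps}). It states that if $\Phi$ is continuous and bounded above on a nonempty closed bounded subset of a reflexive space, then there are continuous linear functionals $f$ of arbitrarily small norm such that $\Phi+f$ attains its maximum on that set. Testing local finite dimensional structure at such a maximum is a familiar idea in renorming theory.

\begin{lemma}\label{lem:obstruction}
Let $Y$ be a Banach space on which $F=\frac1p\|\cdot\|_Y^p$ is Fr\'echet differentiable. Let $1<r<\infty$, let $J:\ell^r\to Y$ be an isomorphic embedding, and put $w_n:=Je^{(n)}$. Assume that for some $c>0$
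\begin{equation}\label{eq:growth}
\liminf_{n\to\infty}F(\rho+sw_n)\ge F(\rho)+cs^r\qquad\text{whenever }\|\rho\|_Y\le1,\ 0<s\le1 .
\end{equation}
If $A:\ell^1\to Y$ satisfies the gap condition, then $\ran(J)\not\subset\ran(A)$.
\end{lemma}

\begin{proof}
Suppose $\ran(J)\subset\ran(A)$. We apply the open mapping theorem to $A$ on the preimage of $\ran(J)$. It gives $C>0$ such that every $Ju$ has a preimage of norm at most $C\|u\|_{\ell^r}$. Consequently
\begin{equation}\label{eq:Vsmall}
0\le V(Ju)\le C\alpha\|u\|_{\ell^r}.
\end{equation}
Fix $\alpha$ with $pC\alpha\le1$ and $4C\alpha\le2^{-r}c$. By Stegall's principle there is a functional $f$ with $\|f\|\le C\alpha$ such that
\[
\Phi(u):=V(Ju)-\frac c2\|u\|_{\ell^r}^r+f(u)
\]
attains its maximum over the closed unit ball of $\ell^r$ at some $u_0$. From $\Phi(u_0)\ge\Phi(0)=0$ we get $\frac c2\|u_0\|_{\ell^r}^r\le2C\alpha$, so $\|u_0\|_{\ell^r}\le\frac12$.

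Let $y_0:=Ju_0$. By Proposition~\ref{pro:exist} there is a minimizer $x^{(0)}$ of $T_{\alpha,y_0}$. With $\rho_0:=y_0-Ax^{(0)}$ we have
\[
V(y_0+h)-V(y_0)\le F(\rho_0+h)-F(\rho_0)\qquad\text{for all }h\in Y .
\]
The convex function $V$ is therefore Fr\'echet differentiable at $y_0$. Hence its subgradients at $y$ converge in norm to $V'(y_0)$ as $y\to y_0$. By the gap condition there are $N\in\N$ and a neighbourhood $U$ of $y_0$ such that, for all $y\in U$, the sequence $\xi$ from Lemma~\ref{lem:dual} satisfies $|\xi_k|<1$ for $k>N$. By \eqref{eq:dual}, all minimizers for data in $U$ are supported in $\{1,\dots,N\}$.

Fix $0<s\le\frac12$ such that $y_0+sw_n\in U$ for all $n$, and let $x^{(n)}$ be minimizers for these data. They are bounded and lie in a finite dimensional space. We pass to a subsequence with $x^{(n)}\to x$ and put $\rho:=y_0-Ax$. By \eqref{eq:Vsmall} we have $\|y_0+sw_n-Ax^{(n)}\|_Y\le1$. Since $w_n\rightharpoonup0$, this gives $\|\rho\|_Y\le1$. Now \eqref{eq:growth} yields
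\[
\liminf_{n\to\infty}V(y_0+sw_n)\ge F(\rho)+cs^r+\alpha\|x\|_{\ell^1}\ge V(y_0)+cs^r .
\]
Moreover $\|u_0+se^{(n)}\|_{\ell^r}^r\to\|u_0\|_{\ell^r}^r+s^r$ and $f(e^{(n)})\to0$. Thus
\[
\liminf_{n\to\infty}\Phi(u_0+se^{(n)})\ge\Phi(u_0)+\frac c2s^r,
\]
which contradicts the maximality of $u_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y_0\subset\ran(A)$ be an infinite dimensional closed subspace, and suppose that for some $p$ and $\alpha$ minimizers exist for all data. By Proposition~\ref{pro:nec}(a) we may assume that $A$ satisfies the gap condition, which involves neither $p$ nor $\alpha$. The closure of $\ran(A)$ is separable and hence embeds isomorphically into $L^q(0,1)$. So we may also assume $Y=L^q(0,1)$.

Let $q\le2$. By the theorem of Aldous and Krivine--Maurey \cite{Aldous,KM}, every infinite dimensional closed subspace of $L^q$ contains an isomorphic copy of some $\ell^r$, $1\le r<\infty$. We apply this to $Y_0$ and note that $r>1$ by reflexivity. Lemmas~\ref{lem:growth} and \ref{lem:obstruction}, with exponent $p=q$, give a contradiction.

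Let $q>2$. By the theorem of Kadec and Pe{\l}czy\'nski \cite{KP}, $Y_0$ contains a subspace which is complemented in $L^q$ and isomorphic to $\ell^r$ with $r\in\{2,q\}$. Hence there is a bounded operator $\Pi:L^q\to\ell^r$ such that $\Pi A$ is surjective. The operator $\Pi A$ satisfies the gap condition. In the space $\ell^r$, with $p=r$ and $J$ the identity, \eqref{eq:growth} holds with $c=1/r$. This again contradicts Lemma~\ref{lem:obstruction}.
\end{proof}

\begin{example}[hybrid operators]
An operator is of \emph{hybrid type} if it is strictly singular and its range contains an infinite dimensional closed subspace (cf.~\cite{FH25,HK}). By Theorem~\ref{thm:main}, $\ell^1$-regularization is not solvable for any hybrid operator from $\ell^1$ into an $L^q$-data space. Weights in the penalty which are bounded above and away from zero cannot repair this, because they amount to a rescaling that preserves the range.
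\end{example}

\section{A characterization of ill-posedness of type II}\label{s4}

We return to equation \eqref{eq:orig} and write $x_\alpha^\delta$ for an arbitrary minimizer of $T_{\alpha,y^\delta}$. Recall that $\At$ is \emph{strictly singular} if it is not bounded below on any infinite dimensional subspace. By \cite[Proposition~4.4]{FHV} this is equivalent to type~II. If $Y$ is a Hilbert space, it is also equivalent to compactness \cite[Proposition~4.2]{FHV}.

\begin{theorem}\label{thm:char}
Let $X$ be an infinite dimensional separable Hilbert space, $Y$ an $L^q$-data space, and $\At:X\to Y$ an injective bounded linear operator. Let $(\zeta^{(k)})_{k\in\N}$ be any dense sequence in the unit sphere of $X$. The following assertions are equivalent.
\begin{itemize}
\item[(i)] Equation \eqref{eq:orig} is ill-posed of type~II.
\item[(ii)] There is a dictionary such that $L$ is surjective and $\ell^1$-regularization is solvable for $A=\At\circ L$.
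\item[(iii)] For every $0<\varepsilon\le1$ there are numbers $\lambda_k\in[1,1+\varepsilon]$ such that the dictionary $u^{(k)}:=\lambda_k\zeta^{(k)}$ has the following properties.
\begin{itemize}
\item[(a)] $L$ is surjective and $A$ satisfies the gap condition. In particular, regularized solutions exist and are sparse and stable.
\item[(b)] For every $\xt^\dagger\in X$ we have $\|Lx_\alpha^\delta-\xt^\dagger\|_X\to0$ if $\delta\to0$, $\alpha\to0$ and $\delta^p/\alpha\to0$.
\item[(c)] For all $\xt^\dagger$ in a dense subset of $X$, the choice $\alpha=\delta^{p-1}$ gives $\|Lx_\alpha^\delta-\xt^\dagger\|_X=O(\delta)$ as $\delta\to0$.
\end{itemize}
\end{itemize}
If $\At$ is compact, then {\rm(iii)} holds for every Banach space $Y$.
\end{theorem}

We first express type~II through a block estimate. For $q>2$ this is a variant of Johnson's factorization through $\ell^q$ \cite{Johnson}.

\begin{lemma}\label{lem:blocks}
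Assume that $\At$ is compact, or that $\At$ is strictly singular and $Y$ is an $L^q$-data space. Then there are $2<s<\infty$, $C>0$ and an orthogonal decomposition $X=\bigoplus_{j\in\N}E_j$ into finite dimensional subspaces such that
\begin{equation}\label{eq:blocks}
\Bigl\|\At\sum_jv_j\Bigr\|_Y\le C\Bigl(\sum_j\|v_j\|_X^s\Bigr)^{1/s}\qquad\text{for all finite sums with }v_j\in E_j .
\end{equation}
\end{lemma}

\begin{proof}
We claim that, for some $s>2$,
\begin{equation}\label{eq:BL}
\limsup_{m\to\infty}\|\At(v+z_m)\|_Y^s\le\|\At v\|_Y^s+\|\At\|^s\limsup_{m\to\infty}\|z_m\|_X^s
\quad\text{if }z_m\rightharpoonup0 .
\end{equation}
For compact $\At$ this holds with $s=3$. Let $\At$ be strictly singular and not compact. Its range is separable and \eqref{eq:blocks} is invariant under isomorphisms of the data space, so we may take $Y=L^q(0,1)$.

There is an orthonormal sequence whose images are weakly null and bounded away from zero. The space $L^q$ has an unconditional basis, so a subsequence of these images is an unconditional basic sequence. If $q\le2$, then $L^q$ has cotype~2, and this subsequence dominates the unit vector basis of $\ell^2$ (cf.~\cite{AK} for these facts). That contradicts strict singularity. Hence $q>2$.

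As an operator into $L^2(0,1)$, $\At$ is still strictly singular, and therefore compact. So $\At z_m\to0$ in measure. The Brezis--Lieb lemma \cite{BL} gives $\|\At(v+z_m)\|_Y^q-\|\At z_m\|_Y^q\to\|\At v\|_Y^q$, which proves \eqref{eq:BL} with $s=q$.

Let $X_n$ be the span of the first $n$ vectors of an orthonormal basis. For all $n$ and $\gamma>0$ there is $m>n$ such that
\begin{equation}\label{eq:step}
\|\At(v+z)\|_Y^s\le(1+\gamma)\|\At v\|_Y^s+2\|\At\|^s\|z\|_X^s\qquad\text{for }v\in X_n,\ z\perp X_m .
\end{equation}
Otherwise we take counterexamples with $\|v_m\|_X+\|z_m\|_X=1$ and pass to a subsequence with $v_m\to v$ and $\|z_m\|_X\to\tau$. Then \eqref{eq:BL} forces $\At v=0$ and $\tau=0$. As $\|v\|_X+\tau=1$, this contradicts injectivity.

Set $n_0:=0$ and $n_1:=1$, and let $n_{j+1}$ be the index $m$ belonging to $n=n_j$ and $\gamma=2^{-j}$. Put $E_j:=X_{n_j}\ominus X_{n_{j-1}}$. Since $\prod_j(1+2^{-j})<\infty$, iterating \eqref{eq:step} proves \eqref{eq:blocks} for sums over even $j$ and for sums over odd $j$. The triangle inequality completes the proof.
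\end{proof}

The construction below lengthens vectors that are made up of few blocks by a slowly decaying amount. The same idea was used in \cite{DHR} to obtain smooth norms on dense subspaces of sequence spaces.

\begin{proposition}\label{pro:construct}
Let $Y$ be any Banach space and let $\At$ be injective and satisfy \eqref{eq:blocks}. Then assertion {\rm(iii)} of Theorem~\ref{thm:char} holds.
\end{proposition}

\begin{proof}
We identify $X$ with its dual and omit the index of its norm.

\emph{Step 1: the dictionary.} For $j,n\in\N$ let $\Gamma_{j,n}$ be a finite $n^{-2}$-net in the set $\{v\in E_j:n^{-2}\le\|v\|\le1\}$. Define the countable sets
\[
D_n:=\Bigl\{\frac{v}{\|v\|}:\ v=\sum_{j\in I}v_j,\ \ 1\le|I|\le n,\ \ v_j\in\Gamma_{j,n}\Bigr\}.
\]
For a unit vector $g=\sum_jg_j$ with $g_j\in E_j$, let $\sigma_n(g)$ be the norm of what remains after removing the $n$ largest blocks $g_j$. We approximate each of these $n$ blocks by an element of $\Gamma_{j,n}\cup\{0\}$ and normalize the sum. This gives
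\[
\dist(g,D_n)\le2\bigl(\sigma_n(g)+1/n\bigr)\qquad\text{for all large }n .
\]
If $g\in\ran(\At^*)$, then \eqref{eq:blocks} implies by duality that $(\|g_j\|)_j\in\ell^{s'}$, where $1/s+1/s'=1$. The $n$th largest block then has norm $O(n^{-1/s'})$. Summing the squares, we obtain
\begin{equation}\label{eq:fast}
\dist(g,D_n)=O\bigl(n^{1/s-1/2}\bigr)\qquad\text{for unit vectors }g\in\ran(\At^*).
\end{equation}

Every nonempty open subset of the sphere contains infinitely many $\zeta^{(k)}$. So we can assign distinct indices $k(n,d)$ to the pairs $(n,d)$ with $d\in D_n$ in such a way that
\[
\|\zeta^{(k(n,d))}-d\|\le\frac1{20n^5}.
\]
We call $n$ the \emph{level} of the index $k(n,d)$ and put
\[
\lambda_{k(n,d)}:=1+\varepsilon_n,\qquad \varepsilon_n:=\frac{\varepsilon}{1+\log n}.
\]
For all other indices put $\lambda_k:=1$. Write
\[
H(g):=\|L^*g\|_{\ell^\infty}=\sup_k|\la g,u^{(k)}\ra| .
\]
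By density $H(g)\ge\|g\|$. Thus $L^*$ is bounded below and $L$ is surjective. The numbers $\varepsilon_n$ decay more slowly than any power of $n$, so \eqref{eq:fast} gives
\begin{equation}\label{eq:strict}
H(g)>\|g\|\qquad\text{for }g\in\ran(\At^*)\setminus\{0\}.
\end{equation}

\emph{Step 2: proof of} (a). Let $\|g\|=1$, and let $k_m\to\infty$ be such that $|\la g,u^{(k_m)}\ra|\to H(g)$. We claim that then
\begin{equation}\label{eq:claim}
H(g)=1\qquad\text{and}\qquad\dist\bigl(u^{(k_m)},\{g,-g\}\bigr)\to0 .
\end{equation}
In a Hilbert space both assertions follow once we know that $\lambda_{k_m}\to1$.

If this fails, a subsequence consists of distinct indices $k(n,d_m)$ of one level $n$. Write $d_m=v^{(m)}/\|v^{(m)}\|$ as in the definition of $D_n$. There are at most $n$ summands and each $\Gamma_{j,n}$ is finite. Along a further subsequence we therefore have $v^{(m)}=v+z_m$, where $v$ is a fixed, possibly empty, partial sum and $z_m$ consists of summands whose block indices tend to infinity. Since the $d_m$ are distinct, we may assume $z_m\ne0$ and $\|z_m\|\to\tau\ge n^{-2}$. As $\|v\|^2\le n$, it follows that $d_m\rightharpoonup\theta d$ for some $d\in D_n$, where
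\[
0\le\theta=\frac{\|v\|}{\sqrt{\|v\|^2+\tau^2}}\le(1+n^{-5})^{-1/2}\le1-\frac1{4n^5}.
\]
For every $d'\in D_n$ the vector $(1+\varepsilon_n)d'$ lies within $1/(10n^5)$ of $u^{(k(n,d'))}$. Using this for $d_m$ and for $d$, and recalling $H(g)\ge1$, we arrive at the contradiction
\[
H(g)\le\theta H(g)+\frac1{5n^5}<H(g).
\]
This proves \eqref{eq:claim}. Since $A^*=L^*\At^*$, the gap condition follows from \eqref{eq:claim} and \eqref{eq:strict}. Proposition~\ref{pro:exist} gives the rest of (a).

\emph{Step 3: proof of} (b). Consider sequences $\delta_n$ and $\alpha_n$ as in (b), with corresponding minimizers $x^{(n)}$. Let $\nu:=\inf\{\|x\|_{\ell^1}:Lx=\xt^\dagger\}$. Comparison with the preimages of $\xt^\dagger$ gives
\[
\frac1p\|Ax^{(n)}-y^{\delta_n}\|_Y^p+\alpha_n\|x^{(n)}\|_{\ell^1}\le\frac{\delta_n^p}p+\alpha_n\nu .
\]
Hence $\limsup_n\|x^{(n)}\|_{\ell^1}\le\nu$ and $\At Lx^{(n)}\to\At\xt^\dagger$. By injectivity, $Lx^{(n)}\rightharpoonup\xt^\dagger$.

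The dual of the quotient norm induced by $L$ is $H$. So there is $g$ with $H(g)=1$ and $\la g,\xt^\dagger\ra=\nu$, and we obtain
\begin{equation}\label{eq:conc}
\sum_k\bigl(1-|\la g,u^{(k)}\ra|\bigr)|x^{(n)}_k|\le\|x^{(n)}\|_{\ell^1}-\la g,Lx^{(n)}\ra\to0 .
\end{equation}
Let $\beta>0$. By \eqref{eq:claim}, applied to $g/\|g\|$, there is $\gamma>0$ such that all but finitely many $u^{(k)}$ with $|\la g,u^{(k)}\ra|>1-\gamma$ lie within $\beta$ of the line $\R g$. Let $E$ be the span of $g$ and the finitely many exceptions. By \eqref{eq:conc}, the part of $x^{(n)}$ on the indices with $|\la g,u^{(k)}\ra|\le1-\gamma$ tends to zero in $\ell^1$. Thus
\[
\limsup_{n\to\infty}\dist(Lx^{(n)},E)\le\beta\nu .
\]
Since $\beta$ is arbitrary and $E$ is finite dimensional, the bounded sequence $(Lx^{(n)})$ is relatively compact. It therefore converges to $\xt^\dagger$ in norm.

\emph{Step 4: proof of} (c). Let $\mathcal S$ be the set of all $Lx^\dagger$ such that some $\xi=A^*\eta$ satisfies $\|\xi\|_{\ell^\infty}\le1$ and $\la\xi,x^\dagger\ra=\|x^\dagger\|_{\ell^1}$. By \eqref{eq:dual}, $\mathcal S$ contains $Lx$ for every regularized solution $x$. So $\mathcal S$ is dense by (b).

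For $\xt^\dagger=Lx^\dagger\in\mathcal S$ we use the standard argument for source conditions (cf.~\cite{GHS}). Let $x:=x_\alpha^\delta$ with $\alpha=\delta^{p-1}$, and let $t:=\|Ax-y^\delta\|_Y/\delta$. From $T_{\alpha,y^\delta}(x)\le T_{\alpha,y^\delta}(x^\dagger)$ we get
\[
\frac{t^p}p+\frac{\|x\|_{\ell^1}-\la\xi,x\ra}{\delta}\le\frac1p+\|\eta\|_{Y^*}(t+1).
\]
Thus $t=O(1)$ and $\|x\|_{\ell^1}-\la\xi,x\ra=O(\delta)$. By the gap condition there is $N$, depending only on $\xi$, such that $x^\dagger$ is supported in $\{1,\dots,N\}$ and $\sum_{k>N}|x_k|=O(\delta)$. Hence $Lx-\xt^\dagger=v+O(\delta)$, where $v$ lies in the span of $u^{(1)},\dots,u^{(N)}$ and $\|\At v\|_Y=O(\delta)$. The injective operator $\At$ is bounded below on this span, so $\|v\|=O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Lemma~\ref{lem:blocks} and Proposition~\ref{pro:construct} prove that (i) implies (iii), and they also prove the assertion on compact operators. Clearly (iii) implies (ii). If (ii) holds, then $\ran(A)=\ran(\At)$, and Theorem~\ref{thm:main} gives (i).
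\end{proof}

\begin{remark}
The factors $\lambda_k$ amount to weights $1/\lambda_k$ in the penalty, and for reflexive $Y$ they cannot be omitted. Indeed, $\ran(\At^*)$ contains a unit vector $g$ different from all $\pm\zeta^{(k)}$. Then $\sup_k|\la g,\zeta^{(k)}\ra|$ is not attained, and Proposition~\ref{pro:nec}(a) excludes solvability. In particular, type~II does not imply solvability for a fixed operator $A$. Note also that the operators $A$ in (iii) are neither injective nor weak*-to-weak continuous.
\end{remark}

\begin{example}[Ces\`aro operator]
The Ces\`aro operator $[\At v]_n=\frac1n\sum_{k\le n}v_k$ on $\ell^2$ is injective and not compact, and its range is not closed. So the equation is of type~I. With the canonical basis, convergence rates for $\xt^\dagger\in\ell^1$ were obtained in \cite{FHV}. By Theorem~\ref{thm:char}, every dictionary that provides all of $\ell^2$ with $\ell^1$-coefficients destroys solvability. For injective compact integral operators, on the other hand, suitable dictionaries always exist.
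\end{example}

Some assumption on the data space is needed in Theorem~\ref{thm:char}.

\begin{proposition}\label{pro:counter}
There are a reflexive Banach space $Y$ and an injective operator $\At:X\to Y$ such that \eqref{eq:orig} is ill-posed of type~II, but assertion {\rm(ii)} of Theorem~\ref{thm:char} fails.
\end{proposition}

\begin{proof}
A \emph{path} is an empty, finite or infinite sequence $b=((i_l,n_l))_l$ in $\N\times\N$ with $\sum_li_l^{-2}\le1$. Let $X$ have an orthonormal basis $(e_t)$ indexed by the nonempty finite paths. Writing $b|l$ for the initial segment of length $l$, put
\[
g_b:=\sum_l i_l^{-1}e_{b|l},\qquad S:=\{g_b:b\text{ is a path}\},\qquad |v|_S:=\sup_{g\in S}|\la g,v\ra| .
\]
The set $S$ lies in the unit ball and is closed under componentwise limits, so it is weakly compact. Its span is dense.

Let $W$ be the closed convex hull of $S\cup(-S)$. The interpolation lemma of Davis, Figiel, Johnson and Pe{\l}czy\'nski \cite{DFJP} provides a reflexive space $Z$ and a bounded operator $\iota:Z\to X$ with
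\[
W\subset\iota(B_Z)\subset2^nW+2^{-n}B_X\qquad\text{for all }n\in\N,
\]
where $B_Z$ and $B_X$ are the closed unit balls. Put $Y:=Z^*$ and $\At:=\iota^*$. Then $\At$ is injective, $S\subset\ran(\At^*)$, and
\begin{equation}\label{eq:interp}
\|\At v\|_Y\le2^n|v|_S+2^{-n}\|v\|\qquad\text{for all }n\in\N .
\end{equation}

\emph{$\At$ is strictly singular.} Let $(v_n)$ be orthonormal and let $m\in\N$. Call $g\in S$ \emph{attached} to a subsequence of $(v_n)$ if along it there are $g_n\in S$ with $g_n\rightharpoonup g$ and $\liminf_n|\la g_n,v_n\ra|\ge1/m$. If $g_n\rightharpoonup g$ and $g_n'\rightharpoonup g'\ne g$ in $S$, then for large $n$ the paths of $g_n$ and $g'_n$ have the same common initial segment as those of $g$ and $g'$. Hence $\la g_n-g,g_n'-g'\ra\to0$. By Bessel's inequality at most $m^2$ points are attached to any subsequence.

Pass to a subsequence whose set $G$ of attached points has maximal size. Every further subsequence has the same set of attached points. We may therefore assume in addition that $\sum_n|\la g,v_n\ra|\le1$ for all $g\in G$. If $v$ is a finite sum of distinct $v_n$, then
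\[
\limsup_{n\to\infty}|v+v_n|_S\le\max\{|v|_S+1/m,\ 2\}.
\]
To see this, take $g_n\in S$ at which $|v+v_n|_S$ is attained. Pass to a subsequence realizing the upper limit, with $g_n\rightharpoonup g$ and $|\la g_n,v_n\ra|$ convergent. Either the latter limit is below $1/m$, or $g\in G$.

By induction we find a sum $v$ of $m$ distinct vectors $v_n$ with $|v|_S\le4$, whereas $\|v\|=\sqrt m$. So every infinite dimensional subspace contains unit vectors with arbitrarily small $|\cdot|_S$. Now \eqref{eq:interp} shows that $\At$ is strictly singular.

\emph{Assertion {\rm(ii)} fails.} Suppose that it holds. By Proposition~\ref{pro:nec}(a) we may rescale the dictionary so that $A$ satisfies the gap condition and $H(g):=\|L^*g\|_{\ell^\infty}\ge\|g\|$ on $X$. Put $Q(g):=\max\{H(g)-\frac18,0\}$. By the gap condition, every point of $S$ has a neighbourhood in $X$ on which $Q$ is the maximum of finitely many continuous affine functions.

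Stegall's principle gives $f$ with $\|f\|\le\frac14$ such that $\Phi(g):=\|g\|^2-4Q(g)+f(g)$ attains its maximum over $S$ at some $g_b$. From $\Phi(g_b)\ge\Phi(0)=0$ we get $\|g_b\|\le\frac12$. Choose $i\ge2$ so that the closed ball of radius $2/i$ about $g_b$ lies in a neighbourhood as above. Let $t$ be a finite initial segment of $b$ with $\|g_t-g_b\|\le1/i$ and $\Phi(g_t)>\Phi(g_b)-i^{-2}$. Appending $(i,n)$ to $t$ gives paths $t_n$ with $g_{t_n}\rightharpoonup g_t$ and $\|g_{t_n}\|^2=\|g_t\|^2+i^{-2}$. Consequently $\Phi(g_{t_n})\to\Phi(g_t)+i^{-2}>\Phi(g_b)$, a contradiction.
\end{proof}

\section{Application to denoising}\label{s5}

Let $X=\ell^2$ and let $\At$ be the embedding into $Y=\ell^q$, $2\le q\le\infty$. None of these operators is compact. For $q=2$ the equation is well-posed, and for $q>2$ it is ill-posed of type~II.

\begin{proposition}
For this denoising problem, a dictionary with surjective $L$ and solvable $\ell^1$-regularization exists if and only if $q>2$. For $2<q\le\infty$ assertion {\rm(iii)} of Theorem~\ref{thm:char} holds.
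\end{proposition}

\begin{proof}
For $q=2$ apply Theorem~\ref{thm:main}. For $q>2$ the estimate \eqref{eq:blocks} holds with $E_j=\R e^{(j)}$, $s=\min\{q,3\}$ and $C=1$. So Proposition~\ref{pro:construct} applies.
\end{proof}

Denoising problems also show that the range $1<q<\infty$ in Theorem~\ref{thm:main} cannot be enlarged.

\begin{example}[the exponents $q=1$ and $q=\infty$]
If $Y=\ell^1$ and $A$ is the identity, then $T_{\alpha,y}$ is coercive and weak* lower semicontinuous. So $\ell^1$-regularization is solvable although the equation is well-posed.

Now let $Y=\ell^\infty$, and let $Ae^{(k)}$ run through all finitely supported sequences with values in $\{-1,0,1\}$. Decomposing $z\in c_0$ according to the level sets of $|z|$, we find a preimage of $\ell^1$-norm $\|z\|_{\ell^\infty}$, and no preimage has smaller norm. Thus $\ran(A)=c_0$, and minimizing \eqref{eq:tik} amounts to minimizing
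\[
\frac1p\|z-y\|_{\ell^\infty}^p+\alpha\|z\|_{\ell^\infty}\qquad\text{over }z\in c_0 .
\]
If $\|z-y\|_{\ell^\infty}=t$, then $t\ge\limsup_k|y_k|$ and $\|z\|_{\ell^\infty}\ge\max\{\|y\|_{\ell^\infty}-t,0\}$. For every $t\ge\limsup_k|y_k|$, soft thresholding of $y$ at level $t$ gives an element of $c_0$ which attains this lower bound and has misfit at most $t$. The problem thus reduces to minimizing a continuous coercive function of $t$ on a closed half-line. So $\ell^1$-regularization is solvable, although $\ran(A)$ is closed and infinite dimensional.
\end{example}

Whether Theorem~\ref{thm:main} holds for every reflexive data space is left open. Proposition~\ref{pro:counter} concerns only the converse direction.

\begin{thebibliography}{99}

\bibitem{AK} F.~Albiac and N.~J. Kalton, \emph{Topics in Banach Space Theory}, Springer, New York, 2006.

\bibitem{Aldous} D.~J. Aldous, Subspaces of $L^1$, via random measures, \emph{Trans. Amer. Math. Soc.} 267 (1981), 445--463.

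\bibitem{BL} H.~Brezis and E.~Lieb, A relation between pointwise convergence of functions and convergence of functionals, \emph{Proc. Amer. Math. Soc.} 88 (1983), 486--490.

\bibitem{BFH} M.~Burger, J.~Flemming and B.~Hofmann, Convergence rates in $\ell^1$-regularization if the sparsity assumption fails, \emph{Inverse Problems} 29 (2013), 025013.

\bibitem{DHR} S.~Dantas, P.~H\'ajek and T.~Russo, Smooth norms in dense subspaces of $\ell_p(\Gamma)$ and operator ranges, \emph{Rev. Mat. Complut.} 37 (2024).

\bibitem{DFJP} W.~J. Davis, T.~Figiel, W.~B. Johnson and A.~Pe{\l}czy\'nski, Factoring weakly compact operators, \emph{J. Funct. Anal.} 17 (1974), 311--327.

\bibitem{Flemming} J.~Flemming, \emph{Variational Source Conditions, Quadratic Inverse Problems, Sparsity Promoting Regularization}, Birkh\"auser, Cham, 2018.

\bibitem{FG} J.~Flemming and D.~Gerth, Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization, \emph{J. Inverse Ill-Posed Probl.} 26 (2018), 85--94.

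\bibitem{FH25} J.~Flemming and B.~Hofmann, New aspects of ill-posedness classification in Banach spaces, arXiv:2511.06690.

\bibitem{FH26} J.~Flemming and B.~Hofmann, Duality of uncomplemented null-space and non-closed range and its impact on the regularization of Mazur-type operators, arXiv:2608.08465.

\bibitem{FHV} J.~Flemming, B.~Hofmann and I.~Veseli\'c, On $\ell^1$-regularization in light of Nashed's ill-posedness concept, \emph{Comput. Methods Appl. Math.} 15 (2015), 279--289; arXiv:1501.07415.

\bibitem{FLP} V.~P. Fonf, J.~Lindenstrauss and R.~R. Phelps, Infinite dimensional convexity, in: \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, Amsterdam, 2001, 599--670.

\bibitem{GH} D.~Gerth and B.~Hofmann, On $\ell^1$-regularization under continuity of the forward operator in weaker topologies, arXiv:1711.08642.

\bibitem{GHS} M.~Grasmair, M.~Haltmeier and O.~Scherzer, Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization, \emph{Comm. Pure Appl. Math.} 64 (2011), 161--182.

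\bibitem{HK} B.~Hofmann and S.~Kindermann, Classification of ill-posedness for bounded linear operators in Banach spaces, arXiv:2505.12931.

\bibitem{Johnson} W.~B. Johnson, Operators into $L_p$ which factor through $\ell_p$, \emph{J. London Math. Soc.} (2) 14 (1976), 333--339.

\bibitem{KP} M.~I. Kadec and A.~Pe{\l}czy\'nski, Bases, lacunary sequences and complemented subspaces in the spaces $L_p$, \emph{Studia Math.} 21 (1962), 161--176.

\bibitem{KM} J.-L. Krivine and B.~Maurey, Espaces de Banach stables, \emph{Israel J. Math.} 39 (1981), 273--295.

\bibitem{LP} J.~Lindenstrauss and R.~R. Phelps, Extreme point properties of convex bodies in reflexive Banach spaces, \emph{Israel J. Math.} 6 (1968), 39--48.

\bibitem{Nashed} M.~Z. Nashed, A new approach to classification and regularization of ill-posed operator equations, in: \emph{Inverse and Ill-Posed Problems (Sankt Wolfgang, 1986)}, Academic Press, Boston, 1987, 53--75.

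\bibitem{Phelps} R.~R. Phelps, \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

\bibitem{Stegall} C.~Stegall, Optimization of functions on certain subsets of Banach spaces, \emph{Math. Ann.} 236 (1978), 171--176.

\end{thebibliography}

\end{document}
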